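# The Worst-Case Cost of Freezing in Sparse Training by Multilevel Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multilevel LinBreg algorithm of Lunk, Scott and Bungert places $m$ cheap steps on the current support between two dense gradient steps. We determine the worst-case cost of this freezing for exact gradients and the regularizer $\lambda\|\cdot\|_1$ on $\mathbb R^d$, $d\ge6$. The losses are $L$-smooth and satisfy the Polyak–Łojasiewicz inequality, with condition number $\kappa$ above an absolute constant. With step size $1/L$, reaching a small error $\varepsilon$ takes $\Theta((m+1)\kappa^2L\lambda^2d/\varepsilon)$ dense gradients. At fixed $\lambda$, making dense steps $m+1$ times rarer therefore makes about $m+1$ times more of them necessary. In high dimension, a single loss forces this lower bound on all random or adaptive choices of phase lengths and of step sizes at most $1/L$, provided dense steps remain equally rare over long windows. For prescribed non-decreasing phase lengths $m_k$, the method converges on the whole class if and only if $\sum_k1/(m_k+1)=\infty$.

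## 1 Introduction

Sparse training aims to lower the cost of deep learning by keeping most weights at zero throughout optimization. Deciding which weights to activate usually requires derivatives with respect to inactive weights, and these are expensive. Several methods therefore compute a dense gradient only occasionally (Evci et al., 2020; Peste et al., 2021).

Lunk et al. (2026) combine this idea with linearized Bregman iterations. Their Multilevel LinBreg algorithm alternates one dense step with $m$ steps on a frozen support. With exact gradients and a Bregman version of the Polyak–Łojasiewicz (PL) inequality, their theorem gives a linear rate per dense step, whatever the value of $m$. This suggests that longer frozen phases do no harm. For the $\ell_1$-regularizer, however, their hypothesis holds only if the zero network is already optimal (Remark 4.1).

In this paper, we find out what can be guaranteed under the ordinary PL inequality. The obstacle is that an inactive weight is activated only when the *sum* of its observed derivatives crosses a threshold. During a long frozen phase, the active weights can travel far while hardly lowering the loss. This motion can rotate the gradient on the inactive weights, so that successive dense gradients cancel.

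After recalling the algorithm, we prove an upper bound and then construct losses that attain it. All results concern exact gradients, $\ell_1$-regularization, step sizes at most $1/L$, and smooth PL losses. The lower bounds need $d\ge6$ and a condition number above an absolute constant. Our contributions are as follows:

- For constant $m$, constant step size $\tau$ and small $\varepsilon$, the worst-case number of dense gradients is $\Theta((m+1)\kappa^2\lambda^2d/(\tau\varepsilon))$, with absolute constants (Corollary 5.4).
- For constant step size, we characterize the prescribed sequences $(m_k)$ that guarantee convergence. Linear growth is admissible, whereas $m_k=\lceil k^{a}\rceil$ with $a>1$ is not (Theorem 5.5).
- For small $\varepsilon$ and large $d$, no random or adaptive schedule improves on the worst-case dense gradient count of plain LinBreg by more than a constant. A schedule that keeps the dense share at $1/n$ over long windows loses a factor of order $n$ (Theorem 5.6).
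- A classical test for leaving the coarse level restores a bound independent of the phase lengths (Corollary 4.5).

## 2 Related Work

**Bregman iterations / Mirror descent.** Linearized Bregman iterations come from compressed sensing (Yin et al., 2008) and were brought to network training by Bungert et al. (2022). Osher et al. (2010) describe how they stagnate while a dual variable approaches the threshold. Rates for convex losses can be found in Dai et al. (2024), and Benning et al. (2021) treat non-convex losses through the Kurdyka–Łojasiewicz property. These works have no frozen phases. Slow motion that prevents a descent method from reaching stationarity appears in the examples of Powell (1973) and of Benning et al. (2020), for coordinate descent and a Bregman Itoh–Abe method, respectively.

**Multilevel optimization.** The closest results are the linear rates of Elshiaty and Petra (2025) and Lunk et al. (2026). Both rely on the Bregman PL condition of Bauschke et al. (2019), and in both the exact coarse steps can only improve the bound. We know of no earlier lower bound for Multilevel LinBreg. Our test for leaving the coarse level adapts those of Gratton et al. (2008) and Wen and Goldfarb (2009). Divergence of the sum of reciprocal cycle lengths is a known sufficient condition for convex relaxation and projection methods (Tseng and Bertsekas, 1987; Tseng, 1990). Our use of the Cauchy–Schwarz inequality over a cycle follows that idea.

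**Sparse neural networks.** Peste et al. (2021) and Nittala et al. (2026) analyze hard thresholding schemes under a PL inequality concentrated on few coordinates. There, weights are activated by current gradients, whereas the effect studied here comes from accumulated ones. Our last construction activates coordinates one after another, as do the chain functions of oracle complexity (Carmon et al., 2020). Its purpose is different: the dual variables of these coordinates record the algorithm's schedule.

## 3 Method

We minimize a differentiable loss $\mathcal L:\mathbb R^d\to[0,\infty)$ with infimum $\mathcal L^\star$. The regularizer is $J=\lambda\|\cdot\|_1$ with $\lambda>0$, and we write
$$\Lambda:=\lambda\sqrt d .$$

### 3.1 Linearized Bregman iterations

The algorithm stores a dual variable $v_t$, with $v_0$ arbitrary. The weights are obtained by componentwise shrinkage,
$$\theta_t=\operatorname{sign}(v_t)\,(|v_t|-\lambda)_+ .$$
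Hence $p_t:=v_t-\theta_t$ lies in $\partial J(\theta_t)$, and $\|p_t\|\le\Lambda$. We have set the elastic-net parameter $\delta$ of Lunk et al. (2026) to one. The general case follows on replacing $(v,\tau,\lambda)$ by $(\delta v,\delta\tau,\delta\lambda)$.

### 3.2 Frozen phases

With exact gradients and all steps numbered consecutively, Multilevel LinBreg reads
$$v_{t+1}=v_t-\tau_tP_tg_t,\qquad g_t:=\nabla\mathcal L(\theta_t).\tag{1}$$
In a *dense* step, $P_t$ is the identity. During a *frozen phase*, $P_t$ projects onto the coordinates that are non-zero at the start of that phase.

Cycle $k=0,1,\dots$ consists of $m_k\ge0$ frozen steps followed by one dense step, whose index is $t_k$. The choice $m_k\equiv0$ gives plain LinBreg. We set
$$n_k:=m_k+1,\qquad H_K:=\sum_{k<K}\frac1{n_k},\qquad e_t:=\mathcal L(\theta_t)-\mathcal L^\star,$$
and denote the gap after $K$ cycles by $e^{(K)}$. Except in Section 5.2, the step size is a constant $\tau\in(0,1/L]$.

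## 4 Convergence Analysis

We work with two standard assumptions.

**Assumption 1.** The gradient of $\mathcal L$ is $L$-Lipschitz.

**Assumption 2.** For some $\mu\in(0,L]$ and all $\theta$, we have $\|\nabla\mathcal L(\theta)\|^2\ge2\mu(\mathcal L(\theta)-\mathcal L^\star)$.

We denote the class of such losses by $\mathcal F$ and put $\kappa:=L/\mu$. Gradient descent converges linearly on $\mathcal F$ (Polyak, 1963).

**Remark 4.1.** The PL-type assumption of Lunk et al. (2026) requires, for every dual variable and every step size, that the Bregman divergence between $\theta$ and its update dominate a positive multiple of $\mathcal L(\theta)-\mathcal L^\star$. Take $\theta=v=0$ and $\tau\|\nabla\mathcal L(0)\|_\infty\le\lambda$. The updated weights are again zero, so the assumption forces $\mathcal L(0)=\mathcal L^\star$. Our lower bounds thus do not contradict their theorem.

The first lemma says that large gradients can persist only if the weights move.

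**Lemma 4.2.** *Under Assumption 1, the sequence $(e_t)$ is non-increasing. For $a<b$ and $D:=e_a-e_b$,*
$$\tau\sum_{t=a}^{b-1}\|P_tg_t\|^2\le2D+2\Lambda\sqrt{2Le_a}+\Lambda L\sqrt{2\tau(b-a)D}.$$

*Proof.* The increment $\Delta_t:=\theta_{t+1}-\theta_t$ lies in the range of $P_t$. Monotonicity of $\partial J$ gives
$$-\tau\langle g_t,\Delta_t\rangle=\langle v_{t+1}-v_t,\Delta_t\rangle\ge\|\Delta_t\|^2.$$
By the descent lemma and $\tau L\le1$,
$$e_t-e_{t+1}\ge-\tfrac12\langle g_t,\Delta_t\rangle\ge\frac{\|\Delta_t\|^2}{2\tau}.\tag{2}$$
Next, $\tau\|P_tg_t\|^2=-\langle g_t,\Delta_t\rangle-\langle g_t,p_{t+1}-p_t\rangle$. By (2), the first terms on the right sum to at most $2D$. The second terms sum to
$$\langle g_a,p_a\rangle-\langle g_b,p_b\rangle+\sum_{t=a}^{b-1}\langle g_{t+1}-g_t,p_{t+1}\rangle .$$
Since $\|g_t\|^2\le2Le_t$, this is at most $2\Lambda\sqrt{2Le_a}+\Lambda L\sum_t\|\Delta_t\|$. Finally, (2) and Cauchy–Schwarz give $\sum_t\|\Delta_t\|\le\sqrt{2\tau(b-a)D}$. ∎

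The second lemma converts this into progress per cycle.

**Lemma 4.3.** *Let Assumption 1 hold. Let $I$ be a set of consecutive cycles that starts with gap at most $G$, and suppose each of them contains a step with $\|P_tg_t\|\ge\gamma>0$. Put*
$$W:=\Big\lceil\frac{4\Lambda\sqrt{2LG}}{\tau\gamma^2}\Big\rceil,\qquad Q:=\frac8{\tau\gamma^2}\Big(1+\frac{\Lambda^2L^2}{\gamma^2}\Big).$$

*(a) If $W$ consecutive cycles of $I$ have maximal length $\bar n$ and lower the loss by $D$, then $W/\bar n\le QD$.*

*(b) If $(n_k)$ is non-decreasing, then $\sum_{k\in I}1/n_k\le W+QG$.*

*Proof.* Lemma 4.2, the choice of $W$ and Young's inequality yield
$$\tfrac12\tau W\gamma^2\le2D+\Lambda L\sqrt{2\tau W\bar nD}\le2D+\tfrac14\tau W\gamma^2+\frac{2\Lambda^2L^2\bar nD}{\gamma^2}.$$
As $\bar n\ge1$, this gives (a).

For (b), cut $I$ into blocks of $W$ cycles, the last possibly shorter. The first block contributes at most $W$. Any other block contributes at most $W/\bar n$, where $\bar n$ is the maximal length in the preceding block. Apply (a) and sum. ∎

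**Theorem 4.4.** *Let $\mathcal L\in\mathcal F$ and let $(m_k)$ be non-decreasing. If $e^{(K)}>\varepsilon>0$, then*
$$H_K\le\frac{12}{\tau\mu}\Big\lceil\log_2\frac{e_0}\varepsilon\Big\rceil+\frac{12\kappa^2\Lambda^2}{\tau\varepsilon}.\tag{3}$$

*Proof.* For $0\le j<\lceil\log_2(e_0/\varepsilon)\rceil$, put $e=2^j\varepsilon$ and consider the cycles $k<K$ with $e<e^{(k)}\le2e$. They are consecutive. Throughout all but the last of them the gap exceeds $e$, so Lemma 4.3 applies to these with $G=2e$ and $\gamma^2=2\mu e$. Here
$$QG=\frac8{\tau\mu}+\frac{4\kappa^2\Lambda^2}{\tau e},\qquad W\le1+\frac{4\kappa\Lambda}{\tau\sqrt{Le}}\le1+\frac2{\tau L}+\frac{2\kappa^2\Lambda^2}{\tau e}.$$
The last cycle adds at most $1\le1/(\tau\mu)$. These cycles therefore contribute at most $12/(\tau\mu)+6\kappa^2\Lambda^2/(\tau e)$ to $H_K$. Summing over $j$ gives (3). ∎

**Corollary 4.5.** *Let $\mathcal L\in\mathcal F$ and $\vartheta\in(0,1]$. Start with a dense step, and allow a frozen step only if $\|P_tg_t\|$ is at least $\vartheta$ times the norm of the latest dense gradient. If $e_N>\varepsilon$, then the total number of steps $N$ is at most $\vartheta^{-4}$ times the right-hand side of (3).*

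*Proof.* Since the gap is non-increasing, every step satisfies $\|P_tg_t\|^2\ge2\vartheta^2\mu e_t$. The proof of Lemma 4.3 works for any division of the steps into consecutive blocks. We may therefore repeat the proof of Theorem 4.4 with single steps in place of cycles and $\vartheta^2\mu$ in place of $\mu$. ∎

## 5 Lower Bounds

Throughout this section, $d\ge6$ and $\kappa\ge\kappa_0$. The absolute constants $\kappa_0$ and $c_0\in(0,1)$ are fixed in Appendix A.1. For $\varepsilon>0$, define
$$r:=5\sqrt{\mu\varepsilon},\qquad\omega:=\frac{c_0L}r,\qquad w:=\frac\Lambda{24r}.\tag{4}$$

In all our examples, the gradient on a block of inactive weights has norm $r$, and its direction is steered by one active weight $x$. The next lemma shows that any steering at rate at most $\omega$ can be realized within $\mathcal F$. It is proved in Appendix A.1.

**Lemma 5.1.** *Let $1\le d'\le d/2$, and let $E:\mathbb R^{d'}\to[0,\varepsilon]$ have an $L/2$-Lipschitz gradient. Let $u:\mathbb R\to\mathbb R^2$ be $\omega$-Lipschitz with $\|u\|\equiv1$. Then there is a loss $\mathcal L\in\mathcal F$ with the following property.*

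*Take any run of (1) on $E$, with arbitrary step sizes and dense times, and call its first coordinate $x_t$. Suppose that*
$$q_t:=\sum_{t'<t,\ t'\text{ dense}}\tau_{t'}\,u(x_{t'})\quad\text{satisfies}\quad\|q_t\|_\infty\le6w\quad\text{for all }t\le N.\tag{5}$$
*Then the run on $\mathcal L$ with the same step sizes and dense times, and with $v_0$ padded by zeros, has $\varepsilon\le e_t\le2\varepsilon$ for all $t\le N$.*

It remains to find functions $E$ that keep the direction turning while decreasing by at most $\varepsilon$.

### 5.1 Prescribed schedules

Moving a distance $\ell$ in $n$ gradient steps lowers the loss by only about $\ell^2/(\tau n)$. The following lemma, proved in Appendix A.2, makes this precise.

**Lemma 5.2.** *Let $\ell>0$ and $\mathcal K\subset\{1,2,\dots\}$ with $\sum_{k\in\mathcal K}1/n_k<\infty$. Put $\beta_t=\ell/(\tau n_k)$ if $t_{k-1}\le t<t_k$ for some $k\in\mathcal K$, and $\beta_t=0$ for all other $t\in\mathbb Z$. There is a function $E:\mathbb R\to\mathbb R$ with $L/2$-Lipschitz derivative and*
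$$0\le E\le\frac{\ell^2}\tau\sum_{k\in\mathcal K}\frac1{n_k}+\frac VL,\qquad V:=\sum_t|\beta_{t+1}^2-\beta_t^2|,$$
*such that the run on $E$ from $x_0=1$ is non-decreasing and satisfies $x_{t_k}-x_{t_{k-1}}\ge\ell$ for $k\in\mathcal K$.*

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $(m_k)$ be prescribed and non-decreasing, and suppose that*
$$\varepsilon\le c\kappa L\Lambda^2,\qquad H_K\le\frac{c\kappa^2\Lambda^2}{\tau\varepsilon}.$$
*Then some $\mathcal L\in\mathcal F$, started from $v_0=(1+\lambda,0,\dots,0)$, has $e_0\le2\varepsilon$ and $e^{(K)}\ge\varepsilon$.*

*Proof.* For small $c$ we have $w\ge1/L$, so $\alpha:=\tau/w\le1$. Apply Lemma 5.2 with $\mathcal K=\{1,\dots,K-1\}$ and
$$\ell=\frac\alpha\omega=\frac{600\,\tau\varepsilon}{c_0\kappa\Lambda}.$$
The sequence $\beta$ jumps up at most once and is otherwise non-increasing, so $V\le2\ell^2/\tau^2$. Consequently, for small $c$,
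$$E\le\Big(\frac{600}{c_0}\Big)^2\Big(\frac{\tau\varepsilon H_K}{\kappa^2\Lambda^2}+\frac{2\varepsilon}{\kappa^2L\Lambda^2}\Big)\varepsilon\le\varepsilon .$$

Let $\phi$ interpolate the values $\phi(x_{t_k})=k\alpha$, $k<K$, piecewise linearly, and extend it by constants. Then $u=(\cos\phi,\sin\phi)$ is $\omega$-Lipschitz. During the first $K$ cycles, $q_t$ is a geometric sum in the complex plane, and
$$\|q_t\|\le\frac\tau{\sin(\alpha/2)}\le\pi w.$$
Lemma 5.1 completes the proof. ∎

**Corollary 5.4.** *Let $m_k\equiv m$, and fix a positive bound on the initial gap. For all sufficiently small $\varepsilon$, the number of dense gradients needed to bring the gap below $\varepsilon$, in the worst case over $\mathcal F$ and over initializations, is*
$$\Theta\Big(\frac{(m+1)\,\kappa^2\lambda^2d}{\tau\varepsilon}\Big),$$
*with absolute constants.*

*Proof.* Here $H_K=K/(m+1)$. Apply Theorem 5.3, and apply Theorem 4.4 with $\varepsilon/2$. The logarithmic term in (3) is of lower order as $\varepsilon\to0$. ∎

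The total number of steps thus grows like $(m+1)^2$. This comparison is at fixed $\lambda$, while Lunk et al. (2026) use smaller thresholds when they freeze. By Corollary 5.4, dividing $\lambda$ by $\sqrt{m+1}$ restores the worst-case dense gradient count of LinBreg, and dividing it by $m+1$ restores the total step count.

We next allow arbitrary prescribed phase lengths.

**Theorem 5.5.** *For a prescribed sequence $(m_k)$, the following are equivalent.*

*(i) For every $\mathcal L\in\mathcal F$ and every $v_0$, we have $e_t\to0$.*

*(ii) For every integer $W\ge1$, we have $\sum_k\big(\max_{k\le j<k+W}n_j\big)^{-1}=\infty$.*

*For non-decreasing sequences, (ii) means $\sum_k1/(m_k+1)=\infty$.*

*Proof.* Suppose (i) fails, so that some run has $e_t\ge e_\infty>0$ for all $t$. Lemma 4.3(a), with $G=e_0$ and $\gamma^2=2\mu e_\infty$, gives
$$\frac W{\max_{k\le j<k+W}n_j}\le Q\big(e^{(k)}-e^{(k+W)}\big).$$
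The right-hand side is summable, so (ii) fails.

Conversely, let the sum in (ii) be finite for some $W$. Choose $k_i$ maximizing $n_k$ over $iW\le k<(i+1)W$, so that $\sum_i1/n_{k_i}<\infty$. Apply Lemma 5.2 with $\mathcal K=\{k_i:i\ge i_0\}$ and $\ell=\pi/\omega$. We have $V\le2\ell^2\tau^{-2}\sum_{k\in\mathcal K}1/n_k$, and $\ell^2/\varepsilon$ does not depend on $\varepsilon$. Hence $E\le\varepsilon$ for a large $i_0\ge1$ that does not depend on $\varepsilon$.

Divide the cycles into groups by starting a new group at each element of $\mathcal K$. Each group has at most $W':=(i_0+1)W$ members. The points $x_{t_k}$ of a group span an interval, and consecutive intervals are at least $\pi/\omega$ apart. An $\omega$-Lipschitz unit vector field $u$ can therefore take either constant value $(\pm1,0)$ on each interval.

Choose each sign opposite to that of the first component of $q_t$ at the start of the group, with either choice if it is zero. Then $\|q_t\|_\infty\le\tau W'$ for all $t$. For small $\varepsilon$ this is at most $6w$, and Lemma 5.1 gives a run with $e_t\ge\varepsilon$ for all $t$. ∎

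In particular, replacing each dense step by a dense epoch of fixed length cannot repair a schedule that grows too fast.

### 5.2 Random and adaptive schedules

The preceding losses are tuned to the schedule, so one might hope to escape them by randomizing it. We now let both the dense times and the step sizes $\tau_t\in(0,1/L]$ be arbitrary.

For $n\ge1$, we say that a finite run has *freezing ratio $n$* if every interval of steps whose dense step sizes add up to at least $w$ has step sizes adding up to at least $nw$. Here $w=\Lambda/(120\sqrt{\mu\varepsilon})$, as in (4). The condition permits bursts of dense steps, and every run has freezing ratio $1$.

**Theorem 5.6.** *There are absolute constants $c,C>0$ with the following property. Let*
$$n\ge1,\qquad\varepsilon\le\kappa L\lambda^2,\qquad d\ge\frac{Cn^2\kappa^3L\lambda^2}\varepsilon .$$
*Then there are $\mathcal L\in\mathcal F$ and $v_0$, with one non-zero initial weight and $e_0\le2\varepsilon$, such that every run with freezing ratio $n$ that reaches a gap below $\varepsilon$ satisfies*
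$$\sum_{t\text{ dense}}\tau_t\ge\frac{c\,n\,\kappa^2\Lambda^2}\varepsilon .$$
*In particular, such a run uses at least $c\,n\,\kappa^2L\lambda^2d/\varepsilon$ dense gradients.*

The statement concerns each individual run, so it does not matter how the schedule is generated. In the proof, $u$ rests in turn at the four coordinate directions of the plane. The dual variables of additional inactive weights, which we call *counters*, record how much of each direction the dense steps have seen. When a direction has reached its quota, a counter becomes active and moves $x$ to the next resting place.

*Proof.* **Step 1: parameters.** Let $C_1\ge1$ be the absolute constant from Step 2, and set
$$\ell=\frac4\omega,\qquad\nu=\frac{11}{nw},\qquad\Gamma=\frac L{2C_1\nu},\qquad\eta=2^{-\Gamma},\qquad M=\Big\lfloor\frac\varepsilon{5\nu\ell^2}\Big\rfloor=\Big\lfloor\frac{c_0^2\,\kappa Lnw}{22000}\Big\rfloor .$$
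For large $C$, we have
$$Lw\ge2,\qquad\Gamma\ge4,\qquad1\le M\le\tfrac d2-1,\qquad\eta M\le1,\qquad11\ell\eta M\le\lambda.\tag{6}$$
To see this, put $R=L\lambda/\sqrt{\mu\varepsilon}$. The hypotheses read $R\ge1$ and $\sqrt d\ge\sqrt C\,n\kappa R$. Thus $Lw=R\sqrt d/120$ and $\Gamma=Lnw/(22C_1)$ are both at least an absolute multiple of $\sqrt C\kappa$. Moreover, $M\le\kappa nR\sqrt d\le d/\sqrt C$ and $\eta M\le M/\Gamma^2\le22C_1\kappa/\Gamma$. Finally, $\ell=20\lambda/(c_0R)\le20\lambda/c_0$.

**Step 2: construction.** Fix the following smooth functions once and for all.

- The staircase $\phi$ satisfies $\phi(\xi+1)=\phi(\xi)+\pi/2$ and $0\le\phi'\le4$, and vanishes on $[-\frac14,\frac14]$.
- The function $\zeta$ is supported in $[-1,1]$, with $|\zeta'|\le1$ and $\zeta(\sigma)=\sigma$ for $|\sigma|\le\frac14$.
- The function $\psi$ is non-decreasing, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$.

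Put $\varphi_i=(\cos(\phi-i\pi/2))_+$. This function depends only on $i$ modulo $4$. It is periodic, and it is smooth because the cosine changes sign only across plateaus of $\phi$. Let $\Theta$ and $B$ vanish at $-\infty$, with
$$\Theta'(\sigma)=\big(\min\{\Gamma\sigma,\,1,\,3-\sigma\}\big)_+,\qquad B'(\xi)=\big(\min\{\xi+\tfrac12,\,1-\xi\}\big)_+ .$$
Define
$$\bar E(\xi,\sigma)=\sum_{i=0}^{M-1}\Big[4-\eta\,\varphi_i(\xi)\zeta(\sigma_i)-\Theta(\sigma_i)-\psi(\sigma_i)B(\xi-i)\Big].$$
Each summand lies in $[0,5]$.

The gradient of $\bar E$ is $C_1\Gamma$-Lipschitz for an absolute constant $C_1$. Indeed, the terms containing $\eta$ contribute $O(\eta M)=O(1)$ to the norm of the Hessian, which exists almost everywhere. The terms $\Theta$ contribute a diagonal matrix of norm at most $\Gamma$. The last terms contribute a bounded diagonal matrix and boundedly many further bounded entries, since at most two of the numbers $B'(\xi-i)$ are non-zero.

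In the coordinates $x=1+\ell\xi$ and $s_i=\ell\sigma_i$, let
$$E=\nu\ell^2\bar E,\qquad u(x)=(\cos\phi(\xi),\sin\phi(\xi)).$$
These satisfy the hypotheses of Lemma 5.1 with $d'=M+1$. We start from $x=1$ and give counter $s_i$ the dual variable $\lambda-\nu\ell\eta(i+1)w$. By (6), this number lies in $[0,\lambda]$, so $s_i=0$.

**Step 3: the counters.** Consider a run on $E$ with freezing ratio $n$. In the variables $(\xi,\sigma)$, coordinates whose weights stay positive perform gradient steps on $\bar E$ of size
$$h_t=\nu\tau_t\le1/\Gamma\le\tfrac14.$$
We refer to the components of $-\nabla\bar E$ as velocities. Let
$$A_i(t)=\sum_{t'<t,\ t'\text{ dense}}\tau_{t'}\varphi_i(\xi_{t'}),\qquad\text{so that}\qquad A_{i+4}=A_i,\qquad q_t=(A_0-A_2,\,A_1-A_3).$$
Until counter $i$ is activated, only dense steps change its dual variable, which equals $\lambda+\nu\ell\eta\,(A_i-(i+1)w)$. It is therefore activated exactly when $A_i$ first exceeds $(i+1)w$.

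We say that the run is *in state $j$* if $\xi\in[j-\frac14,j]$, $\sigma_i\ge2$ for $i<j$, and no counter $i\ge j$ has been activated. We show by induction that, on entering state $j$,
$$(j-3)w\le A_j\le(j+1)w,\qquad(i-3)w\le A_i\le iw\quad(j<i\le j+3).\tag{7}$$
This holds initially for $j=0$.

Let $j<M$. In state $j$, the velocity of $\xi$ is $j-\xi$. (For $j=0$, both $\xi$ and its velocity are zero.) Hence $\xi$ stays in $[j-\frac14,j]$, and among the four sums only $A_j$ grows. The state persists until counter $j$ is activated. At that moment $A_j\le(j+2)w$, because $\tau_t\le w$, so no other counter is activated with it.

**Step 4: the transition.** Suppose for now that no further counter is activated. As long as $\sigma_j\le1$, the velocity of $\xi$ is still $j-\xi$, since $\psi(\sigma_j)=0$ and $\varphi_j'(\xi)=0$. Afterwards $\zeta(\sigma_j)=0$, and the velocity is
$$\sum_{i\le j}\psi(\sigma_i)B'(\xi-i)\in[0,\,2(j+1-\xi)].$$
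Thus $\xi$ is non-decreasing and remains in $[j-\frac14,j+1]$. All active counters have non-negative velocity, so they stay active. The transition has three stages, whose durations we measure by $\sum h_t$.

1. While $\sigma_j\le1/\Gamma$, its velocity is $\eta+\Gamma\sigma_j\in[2^{-\Gamma},2]$. Each step multiplies this quantity by $1+\Gamma h_t\ge2^{\Gamma h_t}$. Including its last step, this stage lasts at most $1+\frac1\Gamma+\frac14\le\frac32$.
2. While $1/\Gamma<\sigma_j<2$, its velocity is at least $1-\eta\ge\frac12$. This stage lasts at most $\frac{17}4$.
3. While $\sigma_j\ge2$ and $\xi<j+\frac34$, the velocity of $\xi$ is at least $B'(\xi-j)\ge\frac14$. This stage lasts at most $\frac{17}4$.

The step sizes $\tau_t$ of the transition therefore add up to at most $10/\nu<nw$. By the freezing ratio, the dense ones add up to less than $w$. Throughout the transition, we thus have
$$A_j<(j+3)w,\qquad A_{j+1}<(j+2)w.$$
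The sums $A_{j+2}$ and $A_{j+3}$ do not change, because $\phi(\xi)\in[j\pi/2,(j+1)\pi/2]$.

These bounds would also hold just after the first step that activates a further counter, and they are below all remaining thresholds. So no such step occurs during the transition. Unless it ends earlier, the run enters state $j+1$. Since $A_{j+4}=A_j>(j+1)w$, the bounds (7) then hold for $j+1$.

**Step 5: conclusion.** From entering state $j$ until entering state $j+1$, all four sums lie in $[(j-3)w,(j+3)w]$. Hence (5) holds at least until counter $M-1$ is activated, which requires dense step sizes adding up to more than $Mw$.

Given a run on the loss $\mathcal L$ from Lemma 5.1, apply this to the run on $E$ with the same step sizes and dense times. The gap stays at least $\varepsilon$ as long as the dense step sizes add up to at most $Mw$. Since $M\ge1$,
$$Mw\ge\frac{c_0^2}{44000}\,\kappa Lnw^2=\frac{c\,n\,\kappa^2\Lambda^2}\varepsilon$$
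for an absolute constant $c>0$. ∎

**Remark 5.7.** Theorem 5.6 is sharp. The schedule with $\tau=1/L$ and $m+1=\lceil2n\rceil$ has freezing ratio $n$, because $Lw\ge2$. By Theorem 4.4, it brings the gap from $2\varepsilon$ to below $\varepsilon$ with $O(n\kappa^2L\Lambda^2/\varepsilon)$ dense gradients. The case $n=1$ shows that, in the regime of the theorem, plain LinBreg has the optimal worst-case dense gradient count among all schedules, up to a constant.

**Remark 5.8.** Suppose $\tau=1/L$ and each step is dense independently with probability $p\le\frac14$. Put $W=\lceil Lw\rceil$. A violation of freezing ratio $1/(4p)$ requires $W-1$ dense steps among the $W/(4p)$ steps that follow some dense step. For a given dense step, Chernoff's bound limits this probability to $e^{-\Omega(W)}$. With the other parameters fixed, $W$ has order $\sqrt d$ and only $O(d)$ dense steps matter. The lower bound with $n=1/(4p)$ therefore holds with probability tending to one as $d\to\infty$.

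## 6 Conclusion and Outlook

We determined how frozen phases affect Multilevel LinBreg with exact gradients on smooth PL losses. At a fixed threshold, they increase the worst-case number of dense gradients in proportion to their length, and rapidly growing phases can prevent convergence. In high dimension, randomizing or adapting the schedule does not remove the first effect as long as dense steps stay rare. Ending a phase once its gradient is small removes both.

Our examples are non-convex worst cases and make no claim about typical networks. They rely on cancellation between exact dense gradients, which noise in the dense steps may destroy. It also remains open whether Theorem 5.6 holds in fixed dimension, or when all inactive dual variables start at zero.

## A Deferred proofs

### A.1 Proof of Lemma 5.1

In this proof, $C'$ denotes absolute constants that do not depend on $c_0$ or $\kappa_0$.

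**A turning gradient that never vanishes.** Let $\tilde u=u(\cdot/\omega)$, which is $1$-Lipschitz. Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals one near the origin, is supported in $\{\|y\|\le\frac1{10}\}$, and satisfies $\|y\|\,\|\nabla\chi(y)\|\le\frac1{20}$. A sufficiently slowly varying function of $\log\|y\|$ has these properties. Define
$$A(x,y)=\sum_{i=1}^2\int_x^{x+y_i}\tilde u_i(s)\,ds-y_3,\qquad F(x,y)=y_3+\chi(y)A(x,y).$$
We have $|A|\le2\|y\|$, and $\nabla A$ is bounded and Lipschitz with absolute constants. The same is therefore true of $\nabla F$. Moreover,
$$F(x,0)=0,\qquad\nabla_yF(x,0)=(\tilde u(x),0).$$

The vector $\nabla_yA$ differs from $(\tilde u(x),-1)$ by at most $\|y\|$, and the latter is orthogonal to the unit vector $(\tilde u(x),1)/\sqrt2$. Taking the inner product of $\nabla_yF$ with this unit vector gives
$$\|\nabla_yF\|\ge\frac1{\sqrt2}-\chi\|y\|-2\|y\|\,\|\nabla\chi\|\ge\frac1{\sqrt2}-\frac15>\frac12 .$$

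Now put $f(x,y)=F(\omega x,\omega y)/\omega$. Then $\|\nabla f\|\le C'$, $\|\nabla_yf\|\ge\frac12$, and $\nabla f$ is $C'\omega$-Lipschitz. In the tube $\|y\|\le1/(10\omega)$ we have $|f|\le1/\omega$. Outside it, $f=y_3$.

**The loss.** Let $b=\lfloor d/6\rfloor\ge d/16$. Choose three disjoint blocks of $b$ coordinates among the last $d-d'$. Let $y_i$ be the sum of the weights in block $i$, divided by $\sqrt b$. These three linear forms are orthonormal. Regard $E$ as a function of the first $d'$ weights, the first of which is $x$, and set
$$a=\frac r{2\varepsilon},\qquad z=1+af(x,y),\qquad\rho(z)=1-(1-z^2)_+^2,\qquad\mathcal L=\varepsilon z^2+E\,\rho(z).$$
The derivative $\rho'(z)=4z(1-z^2)_+$ is bounded and Lipschitz, with $z\rho'(z)\ge0$. Also $0\le\rho\le\min\{1,2z^2\}$, $\rho(1)=1$ and $\rho'(1)=0$.

It follows that $0\le\mathcal L\le3\varepsilon z^2$. Since $z$ vanishes somewhere outside the tube, $\mathcal L^\star=0$. Assumption 2 follows from
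$$\|\nabla\mathcal L\|^2\ge(2\varepsilon z+E\rho'(z))^2a^2\|\nabla_yf\|^2\ge\frac{r^2z^2}4=\frac{25}4\mu\varepsilon z^2\ge2\mu\mathcal L .$$

For Assumption 1, write
$$\nabla\mathcal L=(2\varepsilon z+E\rho'(z))\,a\nabla f+\rho(z)\nabla E.$$
If $\kappa\ge13/c_0$, then $a/\omega=25/(2c_0\kappa)\le1$, so $|z|\le2$ in the tube. Outside the tube, $\nabla f$ is constant. Furthermore, $\|\nabla E\|^2\le LE\le L\varepsilon$. By the product rule, the local Lipschitz constant of $\nabla\mathcal L$ is everywhere at most
$$C'\big(\varepsilon a^2+\varepsilon a\omega+a\sqrt{L\varepsilon}\big)+\frac L2\le C'L\big(\kappa^{-1}+c_0+\kappa^{-1/2}\big)+\frac L2 .$$
We choose $c_0$ small and then $\kappa_0\ge13/c_0$ large, so that this is at most $L$. Thus $\mathcal L\in\mathcal F$.

**The run.** When the last $d-d'$ weights vanish, we have $z=1$ and $\mathcal L=\varepsilon+E$. The gradient in the first $d'$ coordinates is then $\nabla E$. Each entry of block $i\in\{1,2\}$ equals $ru_i(x)/\sqrt b$, and all other entries are zero.

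Suppose these weights vanish up to time $t<N$. Then the first $d'$ coordinates follow the run on $E$, and only dense steps change the remaining dual variables. By (5), at time $t+1$ these are bounded in absolute value by
$$\frac{r\|q_{t+1}\|_\infty}{\sqrt b}\le\frac{24rw}{\sqrt d}=\lambda .$$
The corresponding weights are therefore still zero. By induction, $e_t=\varepsilon+E\in[\varepsilon,2\varepsilon]$ for all $t\le N$. ∎

### A.2 Proof of Lemma 5.2

If $\mathcal K$ is empty, take $E=0$. Otherwise, let $\varrho=(1+\tau L/2)^{-1}$ and
$$b_t=\sup_{s\in\mathbb Z}\varrho^{|t-s|}\beta_s>0 .$$
Then $b_t\ge\beta_t$ and $\varrho\le b_{t+1}/b_t\le1/\varrho$, so $|b_{t+1}-b_t|\le\tau Lb_t/2$. Telescoping $\beta_s^2-\beta_t^2$ gives
$$b_t^2\le\beta_t^2+\sum_{j<t}\varrho^{2(t-j)}(\beta_j^2-\beta_{j+1}^2)_++\sum_{j>t}\varrho^{2(j-t)}(\beta_j^2-\beta_{j-1}^2)_+ .$$
Since $\sum_{i\ge1}\varrho^{2i}\le1/(\tau L)$, we obtain
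$$\tau\sum_tb_t^2\le\frac{\ell^2}\tau\sum_{k\in\mathcal K}\frac1{n_k}+\frac VL<\infty .$$

Define $x_t$ for $t\in\mathbb Z$ by $x_0=1$ and $x_{t+1}=x_t+\tau b_t$. Let $b(\cdot)$ interpolate the points $(x_t,b_t)$ piecewise linearly, and set it to zero outside their range. Its slopes are at most $L/2$ in absolute value, and $b_t\to0$ as $|t|\to\infty$. Hence $b$ is $L/2$-Lipschitz on $\mathbb R$.

Put $E(x)=\int_x^\infty b$. Then
$$0\le E\le\sum_t\tau b_t\,\frac{b_t+b_{t+1}}2\le\tau\sum_tb_t^2 .$$
The points $x_t$, $t\ge0$, are the gradient descent iterates of $E$. They are positive, so they are also the iterates of (1). Finally, for $k\in\mathcal K$,
$$x_{t_k}-x_{t_{k-1}}\ge\tau\sum_{t=t_{k-1}}^{t_k-1}\beta_t=\ell .\qquad∎$$
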